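\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Joint Privacy of Local Randomization and Noisy Training:\\ A Leverage Law for Adaptive Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-phase private learning, users randomize their labels once, and a server then trains on the reports and publishes many noisy messages. The randomness in the other users' reports should strengthen each user's privacy. The difficulty is that this randomness is discrete, is reused in every iteration, and steers the training itself. In this paper, we determine the joint effect of the two phases for every algorithm that releases adaptively chosen sums with Gaussian noise. Suppose that $m$ other users have independent reports, and that the noise alone gives Gaussian differential privacy with parameter $\mu$ at most a small constant times $1/\sqrt{\ln(m/\delta)}$. We prove that the whole transcript obeys the concentrated privacy bound of a Gaussian mechanism in which $\mu^2$ is replaced by the user's leverage along the realized trajectory. The expected privacy loss is half the expected leverage, up to a relative error $O(\mu\sqrt{\ln(m/\delta)})$ and an additive error $\delta$. There is no condition on the dimension, the number of iterations or the laws of the reports, and the order $1/\sqrt{\ln m}$ of the threshold is optimal. For $\epsilon_0$-randomized response, a typical label has privacy parameter of order $\sinh(\epsilon_0/2)\sqrt{d_{\rm eff}\ln(1/\delta)/m}$, where $d_{\rm eff}$ is the effective dimension of the trajectory. The proof shows that, under any such adaptive design, the posterior covariance agrees in operator norm with the Gaussian formula.
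\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{istributed} machine learning often involves parties that are trusted to different degrees. A patient may give her measurements to a hospital, hesitate to give it her diagnosis, and want other hospitals to learn almost nothing about either. Wang, Ishii, Du, Cheng and Chen \cite{wang} proposed a two-phase framework for this situation. In Phase~1, each user randomizes her label and reports it to her server. In Phase~2, the servers train a common classifier by a perturbed alternating direction method of multipliers (ADMM). They argued that the two phases together protect a label from the other servers better than Phase~1 alone. They left the size of this joint guarantee open, and they identified the accumulation of privacy loss over iterations as the main obstacle in such systems.

The standard analysis conditions on the reports of all other users. It therefore discards most of the randomness in the system. A message is a sum over many users, each of whom has randomized her label, and an outside observer sees none of these coins. If the coins were Gaussian, their covariance would simply be added to that of the server's noise.

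However, the coins are binary, and the transcript may have far more coordinates than there are users, so a normal approximation of its law is not available. More seriously, the coins are tossed only once. Composition theorems need fresh randomness at each step, and their conclusion is false here. For example, the sum of all reports and the sum of all reports but one are each nearly harmless, while their difference contains no randomness from the other users. Finally, training is adaptive. The point at which the next gradient is evaluated depends on earlier messages, so the reports are not independent given the queries. Thus even an exact analysis of fixed queries would not settle the question.

In this paper, we show that the Gaussian calculation nevertheless gives the right answer once the server adds a moderate amount of noise. The main contributions are the following.
\begin{enumerate}
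\item We prove a fully adaptive privacy theorem for noisy sums of independent reports (Theorem~\ref{thm:main}). A single quantity, the \emph{trajectory leverage}, bounds the tail of the privacy loss and determines its mean, including the leading constant. The required noise has optimal order in the number of users (Proposition~\ref{prop:threshold}).
\item We obtain the joint label guarantee asked for in \cite{wang} (Theorem~\ref{thm:label}). It covers their ADMM scheme with a Gaussian objective mask, and noisy gradient methods for arbitrary models and losses. The loss accumulates with the effective dimension of the trajectory.
\item We prove a dimension-free formula for the posterior covariance under adaptive Gaussian measurements of an arbitrary product distribution (Theorem~\ref{thm:cov}). This is the main technical result.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:results} states the privacy guarantees, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes. Supporting proofs are in the Appendix.

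\section{Related Works}\label{sec:related}
For an observer who knows all other reports, the differential privacy (DP) of adaptive Gaussian releases is well understood \cite{bun,dong}, also for individual budgets \cite{zrnic}. This has been the general guarantee available in our setting. It does not improve when more randomized reports are added at a fixed noise level.

Amplification by shuffling \cite{erlingsson,cheu,fmt} does exploit the coins of other users. It turns $\epsilon_0$-local DP into DP with parameter of order $\sinh(\epsilon_0/2)\sqrt{\ln(1/\delta)/m}$. It requires anonymous reports, whereas in \cite{wang} each label stays attached to a feature vector that may identify its owner. Distributed binomial and discrete Gaussian mechanisms \cite{cpsgd,kairouz} also add up the users' noise, but they draw it afresh for each coordinate and each round.

Privacy arising from uncertainty about the data has been studied under the names of noiseless and distributional privacy \cite{duan,bhaskar,bassily,desfontaines}. Composition is a known difficulty there, and positive results need additional conditions on the queries or the distribution. For secure aggregation, \cite{elkordy} bounds the mutual information leaked by an aggregate, and \cite{zhang} asks when the other users' updates provide DP. Aggregation with random weights gives label privacy in \cite{brahmbhatt}. Leverage and Mahalanobis scores appear in per-instance DP \cite{yxwang}, and in analyses of membership inference that use a normal approximation of an empirical mean or of one gradient step \cite{leemann,azize}. So the form of our answer is familiar from a single release. To our knowledge, no earlier result establishes it for an adaptive transcript that reuses non-Gaussian data.

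Our proof adapts several known devices. Duplicating a system to remove its external field is classical in statistical mechanics \cite{lebowitz}. Our integration by parts is in the spirit of the random walk representation of \cite{bfs}, and we bound its terms by an operator factorization of the kind used in \cite{mingo}. We also use a matrix martingale inequality from \cite{tropp}, with the device of \cite{minsker} for removing the dimension.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{System Setting}
Consider one server with users $0,1,\dots,m$, where $m\ge2$. We study the privacy of user $0$ and call the others the \emph{crowd}.

\textbf{Phase 1.} User $k$ sends a report $z_k$, with values in a standard Borel space. The reports are independent, and $z_k$ has an arbitrary law $P_k$. In the main example, user $k$ has a fixed feature vector $x_k$ and a fixed label $y_k\in\{-1,1\}$. She uses \emph{$\epsilon_k$-randomized response}: $z_k=-y_k$ with probability $p_k=1/(1+e^{\epsilon_k})$, and $z_k=y_k$ otherwise.

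\textbf{Phase 2.} For $t=1,\dots,T$, the server releases
\begin{equation}\label{eq:release}
u_t=\sum_{k=0}^m q_{t,k}(z_k;u_1,\dots,u_{t-1})+g_t .
\end{equation}
Here the $g_t$ are independent $\mathcal N(0,1)$ variables, independent of the reports, and the $q_{t,k}$ are arbitrary measurable real functions. The vector $u\in\R^T$ is the \emph{transcript}. For a given $u$, put
\[
Q_k(z)=\big(q_{t,k}(z;u_1,\dots,u_{t-1})\big)_{t\le T}\in\R^T .
\]

\begin{assumption}\label{as:budget}
For every $u$, $k$, $z$ and $z'$, we have $|Q_k(z)-Q_k(z')|\le\mu$, where $\mu>0$.
\end{assumption}

This is the usual sensitivity condition, under which Phase~2 alone is $\mu$-Gaussian DP. It is in force throughout.

\subsection{Learning Algorithms in the Model}\label{sec:algs}
A vector release with noise $\mathcal N(0,V_t^2I_d)$ becomes $d$ releases of the form (\ref{eq:release}) after division by $V_t$. Public coins, and the data and coins of all other servers, can be conditioned on. The messages of the other servers are then functions of earlier releases. Hence the model includes every distributed algorithm in which the server uses its reports only through
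\begin{equation}\label{eq:grad}
\sum_{k}F_k(z_k,w_t)+\mathcal N(0,V_t^2I_d),
\end{equation}
where $w_t$ is computed from earlier messages. For instance, $F_k$ may be a clipped gradient of any loss. Examples are noisy gradient descent, gradient tracking, and linearized ADMM with perturbed primal variables. No convexity is needed. The scheme of \cite{wang} itself is treated in Corollary~\ref{cor:admm}.

\subsection{Privacy-preserving Problem}
The observer sees $u$ and knows the algorithm and the laws $P_k$. In the main example, it may know all features, all true labels in the crowd, and everything held by the other servers. It does not see the crowd's coins or the noise $g$.

Fix two possible reports $z,z'$ of user $0$, and let $P,P'$ be the corresponding laws of $u$. The problem is to determine the size of the privacy loss $\ln(dP/dP')$.

\begin{definition}[Trajectory leverage]
For a transcript $u$, let
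\[
v=Q_0(z')-Q_0(z),\qquad
\Sigma=\sum_{k=1}^m\Cov_{\zeta\sim P_k}\big(Q_k(\zeta)\big),\qquad
\tau(u)=v^\T(I+\Sigma)^{-1}v .
\]
\end{definition}

The covariance is taken with $u$ held fixed, as if fresh reports were fed to the queries that were actually asked. Always $\tau\le|v|^2\le\mu^2$.

\section{Joint Privacy Guarantees}\label{sec:results}
In Theorems~\ref{thm:main}--\ref{thm:cov}, we take $\delta\in(0,1/2]$ and assume
\begin{equation}\label{eq:omega}
\omega:=K\mu\sqrt{\ln(m/\delta)}\le\tfrac12 ,
\end{equation}
where $K$ is a sufficiently large absolute constant.

\subsection{Arbitrary Reports}
\begin{theorem}\label{thm:main}
The following hold for every algorithm (\ref{eq:release}).
\begin{enumerate}
\item[(i)] For every $\bar\tau>0$, with $\rho=(1+\omega)\bar\tau$,
\[
P\Big(\ln\frac{dP}{dP'}>\frac\rho2+\sqrt{2\rho\ln(1/\delta)}\ \text{ and }\ \tau(u)\le\bar\tau\Big)\le2\delta .
\]
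\item[(ii)] The expected privacy loss satisfies
\[
\Big|\KL(P\|P')-\tfrac12\E_P\tau\Big|\le\tfrac\omega2\,\E_P\tau+\delta .
\]
\end{enumerate}
\end{theorem}

For comparison, a Gaussian mechanism with squared sensitivity $\rho$ and unit noise has expected loss $\rho/2$, and its concentrated DP bound is $\rho/2+\sqrt{2\rho\ln(1/\delta)}$ \cite{bun}. The theorem is proved in Section~\ref{sec:analysis}.

\subsection{Randomized Labels}
For randomized response, define
\[
a_k=\sqrt{p_k(1-p_k)}\,\big(Q_k(1)-Q_k(-1)\big),\qquad
\Gamma=(a_k^\T a_l)_{0\le k,l\le m}.
\]
The ridge leverage scores of $\Gamma$ and their sum are
\[
\lambda_k=\big(\Gamma(I+\Gamma)^{-1}\big)_{kk},\qquad
d_{\rm eff}=\sum_k\lambda_k\le\operatorname{rank}\Gamma .
\]
They can be computed from the queries without knowing any label.

\begin{theorem}\label{thm:label}
Let $P^+$ and $P^-$ be the laws of the transcript when the true label of user $0$ is $1$ and $-1$, respectively. The other labels are arbitrary and fixed.
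\begin{enumerate}
\item[(i)] Let $\bar\lambda>0$, $\lambda^*=(1+\omega)\bar\lambda$, and
\begin{equation}\label{eq:eps}
\epsilon=\lambda^*\sinh\epsilon_0+2\sinh(\epsilon_0/2)\sqrt{2\lambda^*\ln(1/\delta)} .
\end{equation}
Then $P^\pm(E)\le e^\epsilon P^\mp(E)+2\delta$ for every event $E\subseteq\{\lambda_0\le\bar\lambda\}$.
\item[(ii)] Let $H=4\sinh^2(\epsilon_0/2)\,\E\lambda_0$, with the expectation under $(P^++P^-)/2$. Then
\[
\big|\KL(P^+\|P^-)+\KL(P^-\|P^+)-H\big|\le\omega H+\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:label}. On every run, the leverages average to $d_{\rm eff}/(m+1)$, so at least $99\%$ of the users have $\lambda_k\le100\,d_{\rm eff}/m$. The next two corollaries, proved in Appendix~\ref{app:cor}, bound $d_{\rm eff}$.

The first concerns the scheme of \cite{wang}, with $n$ servers, features $|x_k|\le1$ in $\R^d$, and a common parameter $\epsilon_0$. There the server uses its reports only through the objective
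\begin{equation}\label{eq:obj}
\frac1{m+1}\sum_{k=0}^m
\frac{e^{\epsilon_0}\ell(z_k,w^\T x_k)-\ell(-z_k,w^\T x_k)}{e^{\epsilon_0}-1}
+\frac1n\eta^\T w+\text{regularizer},
\end{equation}
where the mask $\eta$ is drawn once. The symmetry condition in their Assumption~1 says that $\ell(1,s)-\ell(-1,s)$ is affine in $s$. Denote its slope by $c\ne0$.

\begin{corollary}\label{cor:admm}
Let $\eta\sim\mathcal N(0,V^2I_d)$, and suppose that $\mu=n|c|\coth(\epsilon_0/2)/((m+1)V)$ satisfies (\ref{eq:omega}). Then the entire infinite ADMM transcript is $(\epsilon,2\delta)$-DP for the label of user $0$, where $\epsilon$ is given by (\ref{eq:eps}) with
\[
\bar\lambda=x_0^\T\Big(\sum_{k=0}^mx_kx_k^\T+\frac{I_d}{p_0(1-p_0)\mu^2}\Big)^{-1}x_0 .
\]
The sum of these scores over all users is at most $d$.
\end{corollary}

If a bounded mask is required, as in \cite{wang}, removing a tail of probability $\delta$ from $\eta$ adds $(1+e^\epsilon)\delta$ to the second privacy parameter.

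For general losses, each iteration asks a new question about the labels. The cost is then controlled by the size of the region visited.

\begin{corollary}\label{cor:cover}
In (\ref{eq:grad}), suppose that each map $w\mapsto F_k(1,w)-F_k(-1,w)$ is $L_0$-Lipschitz and has norm at most $1$. Put $\mu^2=\sum_tV_t^{-2}$. On any run whose iterates are covered by $N$ balls of radius $r$,
\[
d_{\rm eff}\le Nd+\tfrac14(m+1)\mu^2L_0^2r^2 .
\]
\end{corollary}

\subsection{Discussions}
\textbf{Enforcing individual budgets.} Each query adds a positive semidefinite matrix to $\Gamma$, so every $\lambda_k$ is nondecreasing in time. Its next value is known before the answer is released. The server can therefore halt just before some $\lambda_k$ would exceed a budget $\bar\lambda_k$. The halted algorithm is again of the form (\ref{eq:release}), and Theorem~\ref{thm:label} gives it ordinary $(\epsilon,2\delta)$ label DP, with a separate $\epsilon$ for each user. The bound does not involve $T$. It extends to infinite transcripts, because any event can be approximated under both laws by an event depending on finitely many releases.

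\textbf{Membership inference.} Theorem~\ref{thm:main} also applies without Phase~1. Let the $z_k$ be training records drawn independently from a population known to the observer. Let $Q(z)$ stack the clipped gradients of a record $z$ along a run of noisy gradient descent, each divided by its noise level. Give an absent user the vector $0$. Under (\ref{eq:omega}), the log-likelihood ratio of the optimal test for the presence of $z$, based on all iterates, is governed by
\[
\tau=Q(z)^\T\big(I+m\Cov Q\big)^{-1}Q(z).
\]
This holds for every architecture, and it accounts for the reuse of the same records in all iterations.

\section{Privacy Analysis}\label{sec:analysis}
The second derivative of the log-likelihood in the direction $v$ is determined by a posterior covariance. We first compute that covariance. The algebra is done at a fixed transcript, where the queries are constants. Adaptivity enters only through estimates that change one user at a time, and Assumption~\ref{as:budget} suffices for those.

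\subsection{The Posterior Covariance}
Until Section~\ref{sec:convert}, the contribution of user $0$ to $u_t$ may be any function of $u_1,\dots,u_{t-1}$. Put
\[
A=I+\Sigma,\qquad J=I-\Cov(g\mid u),\qquad
\Delta=\|A^{1/2}JA^{1/2}-I\| .
\]
If the crowd's contributions were Gaussian, we would have $J=A^{-1}$ and $\Delta=0$.

\begin{theorem}\label{thm:cov}
With probability at least $1-\delta$, we have $\Delta\le\omega$.
\end{theorem}

There is also a crude bound that always holds. Given $u$, the vector $g$ ranges over a set of diameter at most $m\mu$. Also $\|\Sigma\|\le m\mu^2$. Thus, for $\mu\le1$,
\begin{equation}\label{eq:crude}
\Delta=\|\Sigma-A^{1/2}\Cov(g\mid u)A^{1/2}\|\le2m^3\mu^2 .
\end{equation}

We will use two standard facts. Suppose that $f_t$ is a function of $g_1,\dots,g_{t-1}$ and of variables independent of $g$, and that $|f|\le\mu$. Successive conditioning gives $\E\exp(\alpha f^\T g-\alpha^2|f|^2/2)=1$ for all real $\alpha$. Hence
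\begin{equation}\label{eq:subg}
\Pr(|f^\T g|>x)\le2e^{-x^2/(2\mu^2)} .
\end{equation}
Next, fix the reports, and let $\pi,\pi'$ be transcript densities whose conditional means differ by such an $f$. Under $\pi$, we have $\pi'/\pi=\exp(f^\T g-|f|^2/2)$. Therefore
\begin{equation}\label{eq:renyi}
\int(\pi')^\alpha\pi^{1-\alpha}\le e^{\alpha(\alpha-1)\mu^2/2}\qquad(\alpha\notin(0,1)).
\end{equation}
The integrand is jointly convex, so (\ref{eq:renyi}) also holds for mixtures of such pairs.

In particular, let $S\subset\{1,\dots,m\}$, let $k\notin S$ be a member of the crowd, and let $\zeta\sim P_k$ be a fresh independent report. By Bayes' rule, the density of $z_k$ given $(u,z_S)$ with respect to $P_k$ is $\Lambda(\zeta)=\pi(u\mid z_S,z_k=\zeta)/\pi(u\mid z_S)$. Mixing (\ref{eq:renyi}) over the unconditioned reports gives
\begin{equation}\label{eq:Lambda}
\E\Lambda(\zeta)^\alpha\le e^{\alpha(\alpha-1)\mu^2/2}\qquad(\alpha\notin(0,1)).
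\end{equation}

\subsection{An Expansion for Random Signs}
Fix vectors $b_1,\dots,b_m$ with $|b_k|\le\mu$. For $\sigma\in\{-1,1\}^m$, let $W=\sum_k\sigma_kb_k$. Define
\begin{equation}\label{eq:gibbs}
\nu(\sigma)\propto e^{-|W|^2/2},\qquad
\widehat A=I+\sum_kb_kb_k^\T,\qquad
\widehat J=I-\E_\nu WW^\T .
\end{equation}
We will compare $\widehat J$ with $\widehat A^{-1}$. Since $\|\widehat A\|$ can be large, we expand in the normalized matrices
\[
U_k=\widehat A^{-1/2}b_kb_k^\T\widehat A^{-1/2},\qquad\text{which satisfy}\quad
U_k\succeq0,\quad\|U_k\|\le\mu^2,\quad\sum_kU_k\preceq I .
\]

\begin{lemma}\label{lem:trail}
Let $\mathcal P$ be a partition of $\{1,\dots,r\}$, and let $B(j)$ be the block containing $j$. For each block $B$, let $c_B:\{1,\dots,m\}\to\mathbb C$ satisfy $|c_B|\le1$. Then
\[
\Big\|\sum_{(k_B)}\ \prod_{B\in\mathcal P}c_B(k_B)\;U_{k_{B(1)}}\cdots U_{k_{B(r)}}\Big\|\le\mu^{2(r-|\mathcal P|)},
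\]
where each index $k_B$ runs freely over $\{1,\dots,m\}$.
\end{lemma}

The proof is in Appendix~\ref{app:trail}.

\begin{lemma}\label{lem:signs}
Let $R\ge1$ be an integer with $\mu\sqrt R\le1/2$. Let $\sigma\sim\nu$, and let $G$ be an independent standard Gaussian vector in the span of the $b_k$. Put
\[
h=\max_k|b_k^\T(G+\ii W)|,\qquad \chi=100\,e^{2h}\big(h^2+\mu\sqrt R\big).
\]
Then
\begin{equation}\label{eq:signs}
\|\widehat A^{1/2}\widehat J\widehat A^{1/2}-I\|\le
\E\Big[\sum_{r=1}^{R-1}\chi^r+(1+m)(|G|^2+m^2)\chi^R\Big].
\end{equation}
\end{lemma}

\begin{proof}
Both $\widehat A$ and $\widehat J$ are the identity on the orthogonal complement of the span, so we work in the span. Let $\gamma$ be its standard Gaussian measure. Write $\theta_k=b_k^\T\theta$ and $\vartheta=\widehat A^{1/2}\theta$.

\emph{Step 1: an exact recursion.} On even entire functions of one variable, define
\[
(\D f)(s)=f(s)+f'(s)/s .
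\]
The result is again even and entire. For a word $\mathbf k=(k_1,\dots,k_r)$ in which the letter $l$ occurs $n_l$ times, put
\[
\Phi_{\mathbf k}(\theta)=\prod_{l=1}^m(\D^{n_l}\cos)(\theta_l),\qquad
M_r(\theta)=\sum_{\mathbf k\in\{1,\dots,m\}^r}\Phi_{\mathbf k}(\theta)\,U_{k_1}\cdots U_{k_r}.
\]
In particular, $M_0=\prod_l\cos\theta_l\cdot I$. Since $f'(s)=s(\D f-f)(s)$,
\[
\nabla\Phi_{\mathbf k}=\sum_l\big(\Phi_{(\mathbf k,l)}-\Phi_{\mathbf k}\big)\,b_lb_l^\T\theta .
\]
Gaussian integration by parts gives $\int\Phi_{\mathbf k}\theta\theta^\T d\gamma=\int(\Phi_{\mathbf k}I+\nabla\Phi_{\mathbf k}\,\theta^\T)d\gamma$. Substituting the gradient,
\[
\widehat A\int\Phi_{\mathbf k}\theta\theta^\T d\gamma
=\int\Phi_{\mathbf k}\,d\gamma\;I+\sum_lb_lb_l^\T\int\Phi_{(\mathbf k,l)}\theta\theta^\T d\gamma .
\]
Multiply on the left by $U_{k_1}\cdots U_{k_r}\widehat A^{-1/2}$ and on the right by $\widehat A^{1/2}$, and sum over words. This yields
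$\int M_r\vartheta\vartheta^\T d\gamma=\int M_r\,d\gamma+\int M_{r+1}\vartheta\vartheta^\T d\gamma$. Hence
\begin{equation}\label{eq:expansion}
\int M_0\vartheta\vartheta^\T d\gamma=\sum_{r=0}^{R-1}\int M_r\,d\gamma+\int M_R\vartheta\vartheta^\T d\gamma .
\end{equation}

\emph{Step 2: return to a probability measure.} For an entire function $F$ of at most exponential growth and a real vector $w$, shifting the contour gives
\begin{equation}\label{eq:shift}
\int F(\theta)e^{\ii w^\T\theta}d\gamma=e^{-|w|^2/2}\,\E F(G+\ii w).
\end{equation}
We also have
\[
\Phi_{\mathbf k}(\theta)=2^{-m}\sum_\sigma e^{\ii W^\T\theta}\prod_{l:\,n_l>0}(\D^{n_l}\cos)(\theta_l)\,e^{-\ii\sigma_l\theta_l}.
\]
Let $\mathcal Z=2^{-m}\sum_\sigma e^{-|W|^2/2}$, $\Theta=G+\ii W$ and $\Theta_l=b_l^\T\Theta$. Define $\phi_0(l)=1$ and
\[
\phi_j(l)=(\D^j\cos)(\Theta_l)\,e^{-\ii\sigma_l\Theta_l}\quad(j\ge1),\qquad
\widetilde M_r=\sum_{\mathbf k}\prod_l\phi_{n_l}(l)\;U_{k_1}\cdots U_{k_r}.
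\]
By (\ref{eq:shift}), $\mathcal Z^{-1}\int M_rF\,d\gamma=\E[\widetilde M_rF(\Theta)]$ for every polynomial $F$, where $\sigma\sim\nu$. Moreover, $\widetilde M_0=I$ and $\E\Theta\Theta^\T=\widehat J$. Dividing (\ref{eq:expansion}) by $\mathcal Z$ therefore gives
\begin{equation}\label{eq:expansion2}
\widehat A^{1/2}\widehat J\widehat A^{1/2}-I
=\sum_{r=1}^{R-1}\E\widetilde M_r+\E\big[\widetilde M_R\,\widehat A^{1/2}\Theta\Theta^\T\widehat A^{1/2}\big].
\end{equation}
We have $\|\widehat A^{1/2}\Theta\Theta^\T\widehat A^{1/2}\|\le(1+m)(|G|^2+m^2)$. It remains to prove that $\|\widetilde M_r\|\le\chi^r$ for $1\le r\le R$.

\emph{Step 3: bounding the terms.} For each $j$, the Taylor coefficients of $(s^{-1}d/ds)^j\cos s$ are dominated in absolute value by those of $\cosh s$. Also, $\D\cos s=\cos s-(\sin s)/s$ has modulus at most $|s|^2e^{|s|}$. It follows that
\[
|\phi_j(l)|\le2^je^{2h},\qquad|\phi_1(l)|\le h^2e^{2h}.
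\]
Define the cumulants $\kappa_j(l)$ by
\[
\ln\sum_{j\ge0}\phi_j(l)\frac{s^j}{j!}=\sum_{j\ge1}\kappa_j(l)\frac{s^j}{j!}.
\]
On the disc $|s|\le s_0:=e^{-2h}/8$, the series inside the logarithm is within $1/2$ of $1$. Cauchy's estimate gives $|\kappa_j(l)|\le\bar\kappa_j:=j!\,s_0^{-j}$ for $j\ge2$. For $j=1$, we use $|\kappa_1(l)|=|\phi_1(l)|\le\bar\kappa_1:=h^2e^{2h}$.

By the moment--cumulant formula, $\prod_l\phi_{n_l}(l)$ is the sum of $\prod_{B\in\mathcal P}\kappa_{|B|}(k_B)$ over the partitions $\mathcal P$ of $\{1,\dots,r\}$ on whose blocks the word is constant. Interchange the sums over words and partitions, and apply Lemma~\ref{lem:trail}:
\[
\|\widetilde M_r\|\le\sum_{\mathcal P}\prod_{B\in\mathcal P}\mu^{2(|B|-1)}\bar\kappa_{|B|}
=r!\,[s^r]\exp\Big(\bar\kappa_1s+\sum_{j\ge2}\mu^{2(j-1)}(s/s_0)^j\Big).
\]
Here $[s^r]$ extracts a Taylor coefficient. All coefficients are nonnegative, so we may bound this one by evaluating at $s=s_0\xi$, where $\xi=r/(h^2+\mu\sqrt R)$. We have $\mu^2\xi\le1/2$, $\mu^2\xi^2\le r$ and $\bar\kappa_1s_0\xi\le r/8$. The exponent is thus at most $r/8+2r$, and
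\[
\|\widetilde M_r\|\le r^r(s_0\xi)^{-r}e^{17r/8}
=\big(8e^{17/8}e^{2h}(h^2+\mu\sqrt R)\big)^r\le\chi^r .\qedhere
\]
\end{proof}

\subsection{Reduction to Random Signs}
Given $u$, draw a second vector of crowd reports $\bar z_1,\dots,\bar z_m$ from the posterior, independently of the first. Let $\bar g$ be the noise vector that, together with $\bar z$, produces $u$. Then $(u,\bar z,\bar g)$ has the same law as $(u,z,g)$. Put
\[
W=\frac{g-\bar g}{\sqrt2}=\sum_{k=1}^m\frac{Q_k(\bar z_k)-Q_k(z_k)}{\sqrt2},
\qquad\text{so that}\quad \Cov(g\mid u)=\E[WW^\T\mid u].
\]

Let $\mathcal A$ be the $\sigma$-field generated by $u$ and the \emph{unordered} pairs $\{z_k,\bar z_k\}$. Using a fixed Borel order on the reports, write the $k$th summand of $W$ as $\sigma_kb_k$. Here $b_k$ is $\mathcal A$-measurable, $|b_k|\le\mu$, and $\sigma_k$ records the order of the pair. If $z_k=\bar z_k$, then $b_k=0$ and we let $\sigma_k$ be a fair coin.

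Given $u$, the density of $(z,\bar z)$ with respect to $\prod_k(P_k\otimes P_k)$ is proportional to
\[
e^{-(|g|^2+|\bar g|^2)/2}=e^{-|g+\bar g|^2/4}\,e^{-|W|^2/2}.
\]
Exchanging $z_k$ and $\bar z_k$ preserves both the reference measure and $g+\bar g$. Hence, given $\mathcal A$, the signs have exactly the law $\nu$ in (\ref{eq:gibbs}). In particular,
\begin{equation}\label{eq:average}
J=\E[\widehat J\mid u].
\end{equation}

The next two lemmas are proved in Appendices~\ref{app:fields} and~\ref{app:matrix}. Their probabilities are over all the randomness, including the transcript and the vector $G$.

\begin{lemma}\label{lem:fields}
If $\mu\le1/2$, the variable $h$ of Lemma~\ref{lem:signs} satisfies $\Pr(h>x)\le6m\,e^{-x^2/(16\mu^2)}$ for all $x>0$.
\end{lemma}

\begin{lemma}\label{lem:matrix}
If $R\ge2$ and $\omega_0:=\mu\sqrt R\le1/24$, then $\|A^{-1/2}\widehat AA^{-1/2}-I\|\le12\omega_0$ with probability at least $1-8me^{-R}$.
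\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $R=\lceil C_0\ln(m/\delta)\rceil$, with $C_0$ a large absolute constant chosen below, and let $\omega_0=\mu\sqrt R$. By taking $K$ large in terms of $C_0$, we may assume that $\omega_0$ is below any given absolute constant. Let $\Xi$ be the quantity inside the expectation in (\ref{eq:signs}).

On the event $h\le30\omega_0$, we have $\chi\le C\omega_0\le1/e$. Thus
\[
\Xi\le C\omega_0+(1+m)(|G|^2+m^2)e^{-R}.
\]
On the event $h>30\omega_0$, we use $\chi\le100e^{3h}$. There $h\ge384\omega_0^2$, which means $6Rh\le h^2/(64\mu^2)$. Consequently
\[
e^{6Rh}\,\mathbf 1\{h>30\omega_0\}\le e^{h^2/(32\mu^2)}\,e^{-14R}.
\]
Lemma~\ref{lem:fields} gives $\E e^{h^2/(32\mu^2)}\le7m$. Since $G$ has dimension at most $m$, the Cauchy--Schwarz inequality yields
\[
\E[\Xi;\,h>30\omega_0]\le C(R+m^3)\,100^R\sqrt{7m}\,e^{-7R}\le Cm^4e^{-R}.
\]
Let $\widehat\Delta$ be the left side of (\ref{eq:signs}). Lemma~\ref{lem:signs} says that $\widehat\Delta\le\E[\Xi\mid\mathcal A]$. Therefore
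\[
\E(\widehat\Delta-C\omega_0)_+\le Cm^4e^{-R}.
\]

On the event of Lemma~\ref{lem:matrix}, we have $\|A^{1/2}\widehat A^{-1}A^{1/2}-I\|\le24\omega_0\le1$, and so
\[
\|A^{1/2}\widehat JA^{1/2}-I\|\le2\widehat\Delta+24\omega_0 .
\]
Off that event, the left side is at most $2m^3$, as in (\ref{eq:crude}). By (\ref{eq:average}) and Jensen's inequality,
\[
\E(\Delta-C\omega_0)_+\le Cm^4e^{-R}\le\delta/m^3
\]
for a suitable $C_0$. If $\mu\ge m^{-3}$, Markov's inequality gives $\Delta\le C\omega_0+\mu$ with probability at least $1-\delta$. If $\mu<m^{-3}$, then (\ref{eq:crude}) gives $\Delta\le2\mu$ always. Both bounds are at most $\omega$ when $K$ is large.
\end{proof}

\subsection{From Covariance to Privacy Loss}\label{sec:convert}
The remaining idea is to extrapolate beyond the two possible reports. If the log-likelihood has a large slope and little curvature, then some distant hypothesis has a much higher likelihood than the true one. This can happen only with small probability.

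\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s\in\R$, let user $0$ contribute $Q_0(z)+sv$. Since $v_t$ depends only on earlier releases, this defines a probability density $\pi_s$ for the transcript. The densities of $P$ and $P'$ are $\pi_0$ and $\pi_1$. Explicitly, with $u$ fixed,
\[
\pi_s(u)=(2\pi)^{-T/2}\int\exp\Big(-\tfrac12\Big|u-Q_0(z)-sv-\sum_{k\ge1}Q_k(z_k)\Big|^2\Big)\prod_{k\ge1}dP_k(z_k).
\]
Let $L(s)=\ln\pi_s(u)$. Differentiation gives
\[
L'(s)=\E_s[v^\T g\mid u],\qquad L''(s)=-v^\T J_sv,
\]
where $J_s$ is the matrix $J$ under $\pi_s$.

Apply Theorem~\ref{thm:cov} to each $\pi_s$ with failure probability $\delta'=(\delta/(8m^3))^2$. Let $\omega'$ be the resulting error, and let $\mathcal B_s$ be the set of transcripts where $\Delta>\omega'$. By enlarging $K$, we may assume that $\omega'+2\mu^2\le\omega$. Together with (\ref{eq:crude}), this gives
\begin{equation}\label{eq:curv}
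|L''(s)+\tau|\le\tau\big(\omega'+2m^3\mu^2\,\mathbf 1_{\mathcal B_s}\big),\qquad\int_{\mathcal B_s}\pi_s\le\delta' .
\end{equation}
For $0\le s\le1$, the Cauchy--Schwarz inequality and (\ref{eq:renyi}) with $\alpha=2$ show that $P(\mathcal B_s)\le\sqrt{2\delta'}$. By Taylor's formula, the privacy loss is
\begin{equation}\label{eq:taylor}
L(0)-L(1)=-L'(0)-\int_0^1(1-s)L''(s)\,ds .
\end{equation}
We have $\E_PL'(0)=\E\sum_tv_tg_t=0$. Taking expectations in (\ref{eq:taylor}), and using (\ref{eq:curv}) and $\tau\le1$, proves (ii).

For (i), put $S=\sqrt{2\ln(1/\delta)/\rho}$ and
\[
e_+=\int_0^1\mathbf 1_{\mathcal B_s}\,ds,\qquad
e_-=\frac1S\int_0^S\mathbf 1_{\mathcal B_{-s}}\mathbf 1\{\pi_{-s}\ge\pi_0\}\,ds .
\]
Then $\E_Pe_+\le\sqrt{2\delta'}$ and $\E_Pe_-\le\delta'$. Outside an event of $P$-probability at most $\delta$, both $e_+$ and $e_-$ are at most $1/(2m^3)$.

Consider such a transcript with $\tau\le\bar\tau$ and $L(0)-L(1)>\rho/2+\rho S$. By (\ref{eq:curv}) and (\ref{eq:taylor}), $-L'(0)>\rho S$. Let $f(s)=L(-s)-L(0)$, which is positive for small $s>0$. Suppose that $f\ge0$ on $[0,s]$ for some $s\le S$. The second indicator in $e_-$ equals one on that interval, so (\ref{eq:curv}) gives
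\[
f(s)\ge\rho Ss-\tfrac12(1+\omega')\bar\tau s^2-\mu^2\bar\tau Ss\ge\tfrac12\rho Ss .
\]
Hence $f$ cannot return to zero on $(0,S]$, and $f(S)\ge\rho S^2/2=\ln(1/\delta)$. In other words, $\pi_{-S}(u)/\pi_0(u)\ge1/\delta$. This ratio has $P$-expectation one, so the last event has probability at most $\delta$. Since $\rho S=\sqrt{2\rho\ln(1/\delta)}$, part (i) follows.
\end{proof}

\subsection{Comparisons and Discussions}
Conditioning on the crowd's reports gives the tail bound of Theorem~\ref{thm:main} with $\mu^2$ in place of $\rho$. For randomized response with a common constant $\epsilon_0$, the typical value of $\tau$ is instead of order $d_{\rm eff}/m$. The privacy parameter therefore improves by a factor of order $\mu\sqrt{m/d_{\rm eff}}$, with no change to the algorithm or its accuracy. For a single counting query and large $m$, we have $\lambda_k\approx1/m$, and (\ref{eq:eps}) has the order known for shuffled randomized response.

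Condition (\ref{eq:omega}) says that the Gaussian noise alone gives $(\epsilon',\delta/m)$-DP for a small constant $\epsilon'$. Some such condition is needed, for the reason that underlies the smoothing parameter of a lattice \cite{regev}.

\begin{proposition}\label{prop:threshold}
Fix $\epsilon_0>0$, let all users apply $\epsilon_0$-randomized response, and let $\mu^2=8\pi^2/\ln m$. There is a single query satisfying Assumption~\ref{as:budget} for which $\tau=O(1/m)$ but $\KL(P\|P')\ge2/\sqrt m$.
\end{proposition}

\begin{proof}
Let user $0$ contribute $(\mu/2)\mathbf 1\{z_0=1\}$, and let each other user contribute $\mu\mathbf 1\{z_k=1\}$. Then $\tau\le1/(4mp_0(1-p_0))$. Under the two reports of user $0$, the mean of $\cos(2\pi u_1/\mu)$ is $\pm e^{-2\pi^2/\mu^2}=\pm m^{-1/4}$. The total variation distance is therefore at least $m^{-1/4}$. Pinsker's inequality finishes the proof.
\end{proof}

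Thus Theorem~\ref{thm:main} holds with $\delta=1/m$ when $\mu\sqrt{\ln m}$ is a small constant, and it fails by a polynomial factor when this is a large constant.

\section{Conclusion}\label{sec:conclusion}
We have determined how local randomization and noisy training combine. Once the server's noise gives a small constant level of privacy, the randomness of the other users counts with essentially its full covariance. This remains true when it is reused in arbitrarily many adaptive iterations. For labels, the joint guarantee is given by a ridge leverage score that the server can monitor during training.

The results have three limits. We have not optimized $K$, so numerical privacy accounting would need sharper constants. ADMM with exact subproblem solutions is covered only for the losses in Corollary~\ref{cor:admm}, and other losses require linearized updates. Finally, Corollary~\ref{cor:admm} and the halting rule concern labels, and we make no claim about the privacy of features under them.

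\appendix
\subsection{Proof of Theorem~\ref{thm:label}}\label{app:label}
For either value of $y_k$, the covariance of $Q_k(z_k)$ at fixed $u$ is $a_ka_k^\T$. Also $\lambda_0=a_0^\T(I+\Sigma+a_0a_0^\T)^{-1}a_0\le\mu^2/4$. The Sherman--Morrison formula and the identity $1/(p_0(1-p_0))=4\cosh^2(\epsilon_0/2)$ give
\begin{equation}\label{eq:taulambda}
\tau=4\cosh^2(\epsilon_0/2)\,\frac{\lambda_0}{1-\lambda_0}.
\end{equation}
The factor $1/(1-\lambda_0)$ can be absorbed into $1+\omega$ by enlarging $K$. Let $P_\pm$ be the transcript laws when the \emph{report} of user $0$ is $\pm1$. Then $P^\pm=(1-p_0)P_\pm+p_0P_\mp$. Put $\kappa=1-2p_0=\tanh(\epsilon_0/2)$.

(i) Let $\rho=4\lambda^*\cosh^2(\epsilon_0/2)$ and $\epsilon'=\rho/2+\sqrt{2\rho\ln(1/\delta)}$. Theorem~\ref{thm:main}(i) gives $P_\pm(E)\le e^{\epsilon'}P_\mp(E)+2\delta$. Define $\epsilon''$ by $\tanh(\epsilon''/2)=\kappa\tanh(\epsilon'/2)$. Direct calculation shows that
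\[
P^\pm-e^{\epsilon''}P^\mp=(1-p_0-e^{\epsilon''}p_0)\,(P_\pm-e^{\epsilon'}P_\mp),
\]
and the scalar factor lies in $[0,1]$. By concavity of $\tanh$ on $[0,\infty)$, we have $\epsilon''\le\kappa\epsilon'=\epsilon$.

(ii) Let $X=\ln(dP_+/dP_-)$. The symmetrized divergences for the report and for the label are
\[
D_{\rm rep}=\int X\,d(P_+-P_-),\qquad
D_{\rm lab}=\kappa\int2\artanh\big(\kappa\tanh(X/2)\big)\,d(P_+-P_-).
\]
Theorem~\ref{thm:main}(ii), applied in both directions with $\delta/4$, gives $|D_{\rm rep}-\E\tau|\le\omega'\E\tau+\delta/2$. Here $\omega'=C\mu\sqrt{\ln(m/\delta)}$, and the expectation is under $(P_++P_-)/2=(P^++P^-)/2$.

For $x\ge0$, we have $\kappa(x-x^3/12)\le2\artanh(\kappa\tanh(x/2))\le\kappa x$. By (\ref{eq:renyi}), with $\alpha=\omega'/(2\mu^2)\ge1$,
\[
\E_{P_+}[X;\,X>\omega']\le\E_{P_+}e^{\alpha X-(\alpha-1)\omega'}\le2e^{-\omega'^2/(4\mu^2)}\le\delta/4 .
\]
The same holds for $-X$ under $P_-$. Hence
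\[
\kappa^2(1-\omega'^2)(D_{\rm rep}-\delta/2)\le D_{\rm lab}\le\kappa^2D_{\rm rep}.
\]
Substituting (\ref{eq:taulambda}) and enlarging $K$ proves the claim. \qed

\subsection{Proofs of Corollaries~\ref{cor:admm} and~\ref{cor:cover}}\label{app:cor}
Up to an additive constant, which does not affect the updates, the objective (\ref{eq:obj}) depends on the reports and the mask only through
\[
\frac{c\coth(\epsilon_0/2)}{2(m+1)}\sum_kz_kx_k+\frac\eta n .
\]
The whole transcript is a randomized function of this vector. After rescaling, the vector has the form (\ref{eq:release}) with $T=d$ and $Q_k(z)=\mu zx_k/2$. Thus $a_k=\mu\sqrt{p_0(1-p_0)}\,x_k$, the score $\lambda_0$ equals the stated constant, and $\Gamma$ has rank at most $d$. Theorem~\ref{thm:label}(i) gives Corollary~\ref{cor:admm}.

For Corollary~\ref{cor:cover}, consider the matrix with columns $a_k$, and replace each $w_t$ by the center of its ball. The new matrix has rank at most $Nd$. Its squared Frobenius distance from the original is at most $(m+1)\mu^2L_0^2r^2/4$. By the Eckart--Young theorem, this distance bounds the sum of the eigenvalues of $\Gamma$ after the largest $Nd$. An eigenvalue $x$ contributes $x/(1+x)\le\min\{1,x\}$ to $d_{\rm eff}$. \qed

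\subsection{Proof of Lemma~\ref{lem:trail}}\label{app:trail}
We write the sum as a product of $r$ operators, applied in the order $r,r-1,\dots,1$. At a position forming a singleton block $B$, apply $\sum_kc_B(k)U_k$. Its norm is at most one, by the Cauchy--Schwarz inequality and $\sum_kU_k\preceq I$.

Give each larger block $B$ its own register $\mathbb C^m$, with basis $e_1,\dots,e_m$, to store the index $k_B$. At the first visited, intermediate and last visited positions of $B$, apply respectively
\[
x\mapsto\sum_kc_B(k)\,U_kx\otimes e_k,\qquad
x\otimes e_k\mapsto U_kx\otimes e_k,\qquad
x\otimes e_k\mapsto U_kx .
\]
Every operator acts as the identity on the other open registers. Their product is the required sum.

Since $\sum_kU_k^2\preceq\mu^2I$, the first and last of these operators have norm at most $\mu$. The middle one has norm at most $\mu^2$. A block of size $j$ therefore contributes at most $\mu^{2(j-1)}$. \qed

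\subsection{Proof of Lemma~\ref{lem:fields}}\label{app:fields}
Put $Y=(Q_k(\bar z_k)-Q_k(z_k))^\T g$, and define $\bar Y$ by exchanging the two copies. Then $Y$ and $\bar Y$ have the same law, and $|b_k^\T W|=|Y+\bar Y|/2$.

If $\bar z_k$ is replaced by a fresh report $\zeta\sim P_k$, then (\ref{eq:subg}) applies to $Y$. The law of $(u,z,\bar z_k)$ has density $\Lambda(\zeta)$, with $S=\emptyset$, relative to the law of $(u,z,\zeta)$. By the Cauchy--Schwarz inequality and (\ref{eq:Lambda}),
\[
\Pr(|Y|>x)\le\big(e^{\mu^2}\cdot2e^{-x^2/(2\mu^2)}\big)^{1/2}\le2e^{-x^2/(4\mu^2)} .
\]
Hence $\Pr(|b_k^\T W|>x/2)\le4e^{-x^2/(16\mu^2)}$. Also $\Pr(|b_k^\T G|>x/2)\le2e^{-x^2/(8\mu^2)}$. A union bound over $k$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
Let $X_k=A^{-1/2}b_kb_k^\T A^{-1/2}$, so that $X_k\succeq0$ and $\tr X_k\le\mu^2$. Let $\bar X_k$ be its mean when $u$ is held fixed and the $k$th pair is drawn from $P_k\otimes P_k$. Then $\sum_k\bar X_k=A^{-1/2}\Sigma A^{-1/2}\preceq I$, and the matrix to be bounded is $\sum_k(X_k-\bar X_k)$. Let $\E_k$ denote expectation given $u$ and the first $k$ ordered pairs. Put $\alpha=\sqrt R/\mu\ge1$.

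\emph{The conditional means.} Given $u$ and the earlier pairs, the $k$th pair has density $\Lambda(\zeta)\bar\Lambda(\bar\zeta)$ with respect to $P_k\otimes P_k$. Both factors are as in (\ref{eq:Lambda}), with $S=\{1,\dots,k-1\}$. Write the product as $e^Y$, evaluated at fresh independent $\zeta,\bar\zeta$. The Cauchy--Schwarz inequality and (\ref{eq:Lambda}) give
\[
\E e^{\alpha|Y|}\le2e^{3\alpha^2\mu^2}=2e^{3R}.
\]
Let $r_k$ be the average of $(|e^Y-1|-8\omega_0)_+$ over $\zeta,\bar\zeta$. The integrand vanishes when $|Y|\le4\omega_0$ and is always at most $e^{|Y|}$. Since $\alpha\omega_0=R$,
\[
\E r_k\le\E e^{\alpha|Y|-4(\alpha-1)\omega_0}\le4e^{-R}.
\]
By the definition of $r_k$, we have $\pm(\E_{k-1}X_k-\bar X_k)\preceq8\omega_0\bar X_k+\mu^2r_kI$. With probability at least $1-4me^{-R}$, we have $\sum_kr_k\le1$, and then
\begin{equation}\label{eq:means}
\Big\|\sum_k(\E_{k-1}X_k-\bar X_k)\Big\|\le9\omega_0,\qquad
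\Big\|\sum_k\E_{k-1}X_k\Big\|\le2 .
\end{equation}

\emph{The fluctuations.} We use the following inequality from \cite{tropp}. If $D_k$ are symmetric $T\times T$ martingale differences with $\|D_k\|\le1$, and $N=\sum_k(D_k-\E_{k-1}D_k^2)$, then $\E\tr e^N\le T$.

Apply it to $D_k=\pm\alpha(X_k-\E_{k-1}X_k)$, whose norms are at most $\alpha\mu^2=\omega_0$. Following \cite{minsker}, subtract the constant and linear terms:
\[
\E\tr(e^N-I-N)\le-\E\tr N=\sum_k\E\tr D_k^2\le m\alpha^2\mu^4\le m .
\]
The function $e^x-1-x$ is nonnegative, and it is at least $e^R/2$ for $x\ge R\ge2$. So, for both signs, $N\preceq RI$ outside an event of total probability at most $4me^{-R}$.

Under (\ref{eq:means}), we also have $\sum_k\E_{k-1}D_k^2\preceq\alpha^2\mu^2\sum_k\E_{k-1}X_k\preceq2RI$. Therefore
\[
\Big\|\sum_k(X_k-\E_{k-1}X_k)\Big\|\le3R/\alpha=3\omega_0 .
\]
Adding this to the first bound in (\ref{eq:means}) proves the lemma. \qed

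\begin{thebibliography}{99}
\bibitem{wang} X. Wang, H. Ishii, L. Du, P. Cheng, and J. Chen, ``Privacy-preserving distributed machine learning via local randomization and ADMM perturbation,'' arXiv:1908.01059, 2019.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{dong} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{zrnic} V. Feldman and T. Zrnic, ``Individual privacy accounting via a R\'enyi filter,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{erlingsson} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, ``Amplification by shuffling: From local to central differential privacy via anonymity,'' in \emph{Proc. SODA}, 2019.
\bibitem{cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, ``Distributed differential privacy via shuffling,'' in \emph{Proc. EUROCRYPT}, 2019.
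\bibitem{fmt} V. Feldman, A. McMillan, and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. FOCS}, 2021.
\bibitem{cpsgd} N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan, ``cpSGD: Communication-efficient and differentially-private distributed SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{kairouz} P. Kairouz, Z. Liu, and T. Steinke, ``The distributed discrete Gaussian mechanism for federated learning with secure aggregation,'' arXiv:2102.06387, 2021.
\bibitem{duan} Y. Duan, ``Privacy without noise,'' in \emph{Proc. CIKM}, 2009.
\bibitem{bhaskar} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, ``Noiseless database privacy,'' in \emph{Proc. ASIACRYPT}, 2011.
\bibitem{bassily} R. Bassily, A. Groce, J. Katz, and A. Smith, ``Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy,'' in \emph{Proc. FOCS}, 2013.
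\bibitem{desfontaines} D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin, ``Differential privacy with partial knowledge,'' arXiv:1905.00650, 2019.
\bibitem{elkordy} A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, ``How much privacy does federated learning with secure aggregation guarantee?'' arXiv:2208.02304, 2022.
\bibitem{zhang} J. Zhang \emph{et al.}, ``Differentially private federated learning without noise addition: When is it possible?'' arXiv:2405.04551, 2024.
\bibitem{brahmbhatt} A. Brahmbhatt, R. Saket, S. Havaldar, A. Nasery, Y. Makhija, and A. Raghuveer, ``Label differential privacy via aggregation,'' arXiv:2310.10092, 2023.
\bibitem{yxwang} Y.-X. Wang, ``Per-instance differential privacy,'' \emph{J. Privacy and Confidentiality}, vol. 9, 2019.
\bibitem{leemann} T. Leemann, M. Pawelczyk, and G. Kasneci, ``Gaussian membership inference privacy,'' in \emph{Proc. NeurIPS}, 2023.
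\bibitem{azize} A. Azize and D. Basu, ``How much does each datapoint leak your privacy? Quantifying the per-datum membership leakage,'' arXiv:2402.10065, 2024.
\bibitem{lebowitz} J. L. Lebowitz, ``GHS and other inequalities,'' \emph{Commun. Math. Phys.}, vol. 35, 1974.
\bibitem{bfs} D. Brydges, J. Fr\"ohlich, and T. Spencer, ``The random walk representation of classical spin systems and correlation inequalities,'' \emph{Commun. Math. Phys.}, vol. 83, 1982.
\bibitem{mingo} J. A. Mingo and R. Speicher, ``Sharp bounds for sums associated to graphs of matrices,'' \emph{J. Funct. Anal.}, vol. 262, 2012.
\bibitem{tropp} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol. 16, 2011.
\bibitem{minsker} S. Minsker, ``On some extensions of Bernstein's inequality for self-adjoint operators,'' \emph{Statist. Probab. Lett.}, vol. 127, 2017.
\bibitem{regev} D. Micciancio and O. Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol. 37, 2007.
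\end{thebibliography}
\end{document}
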